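# Aspiration Learning and the Size of a Cooperative Population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ satisficing players who meet in random pairs to play a prisoners' dilemma. As in Cho and Matsui (2003), a player aspires to the average of his own past payoffs and switches actions according to a sigmoid function of width $\delta$. We ask how cooperation depends on $N$ and $\delta$ jointly. Suppose that the switching probability is log-concave, and that the gain $g$ from defection and the loss $\ell$ from being cheated satisfy $\ell<1+g$ and $2g<3+\ell$. For all large $N$ and small $\delta$, whatever their relative size, we determine the long run outcome with probability one, up to an arbitrarily small error. Play alternates between universal cooperation and a disorder in which half of the players defect, and the aspirations regulate the share of each. With a logistic sigmoid, the share of universal cooperation is $\max\{0,1-N/N^*\}$, where $N^*$ is an explicit constant divided by $\delta$. Among games in which mutual cooperation beats random play, reversing either inequality strictly makes the almost sure statement false.

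**Keywords.** aspiration, contagion, cooperation, population size, random matching, satisficing behavior, stochastic approximation

## 1 Introduction

A satisficing player (Simon (1987)) keeps an action for as long as it meets his aspiration level. Cho and Matsui (2003) take this level to be the player's average past payoff, smooth the switching decision by a sigmoid function, and let the width of the sigmoid vanish. They treat two permanent partners and leave random matching aside. This paper places their players in a population and asks a question that does not arise for a pair. Given the sigmoid, how large can a cooperating population be, and what happens as it approaches that size?

Two forces are opposed. A narrow sigmoid makes it rare for a satisfied cooperator to defect. But one defection spreads until half of the population defects, and recovery takes a time that is exponential in the number $N$ of players. If aspirations were fixed, the stronger force would prevail, and cooperation would collapse abruptly at some population size.

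We show that learned aspirations remove this discontinuity. Cooperation raises aspirations and thereby makes itself fragile. Disorder lowers them and thereby makes the next spell of cooperation last longer. Over a whole range of population sizes, this feedback holds the population at the point where both regimes take up a positive share of time.

We compute that share for log-concave switching probabilities, uniformly over large populations and narrow sigmoids. It falls from one to zero as $1-N/N^*$ for the logistic sigmoid and as $1-\sqrt{N/N^*}$ for the normal one. The critical size $N^*$ is explicit. The result holds with probability one from any initial actions, provided that the payoffs satisfy $\ell<1+g$ and $2g<3+\ell$.

Each inequality rules out a different trap. Without the first, a large population can stay near universal defection. Without the second, a single player with a high aspiration can keep everybody else in disorder.

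Karandikar, Mookherjee, Ray, and Vega-Redondo (1998) study evolving aspirations for two players, and Chasparis, Arapostathis, and Shamma (2013) extend that analysis to coordination games with many players. The closest models with random matching are Palomino and Vega-Redondo (1999), where a large population shares one aspiration level and cooperates in part, and Posch (2001), where aspirations are copied from other players. Amaral, Wardil, Perc, and da Silva (2016) examine socially determined aspirations by mean field methods and simulation. In our model every player has his own aspiration, and the result depends on exponentially rare events that a continuum of players does not exhibit.

Three ideas come from elsewhere. The contagion of defection is familiar from the equilibrium constructions of Kandori (1992) and Ellison (1994). Dyer, Goldberg, Greenhill, Istrate, and Jerrum (2002) prove that win-stay, lose-shift players with a fixed rule need exponential time to reach cooperation on the complete graph. We need the exact exponent, with inertia and with unequal aspirations. Finally, di Santo, Burioni, Vezzani, and Muñoz (2016) describe physical models in which a slow feedback holds a system at the coexistence of two phases. We know of no earlier result of this kind for aspiration learning.

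Section 2 sets up the model, and Section 3 explains the mechanism informally. Section 4 relates the process to its mean dynamics. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

There are $N$ players, each of whom holds an action, $C$ or $D$. In every period one pair is drawn uniformly at random, independently of the past, and plays

$$
\begin{array}{c|cc}
 & C & D\\ \hline
C & 1,\ 1 & -\ell,\ 1+g\\
D & 1+g,\ -\ell & 0,\ 0
\end{array}
\qquad g,\ell>0. \tag{2.1}
$$

A player who cooperates with probability $\alpha$, against one who independently cooperates with probability $\beta$, expects

$$
u(\alpha,\beta)=(1+g)\beta-\ell\alpha+(\ell-g)\alpha\beta .
$$

On $[0,1]^2$ this function decreases in $\alpha$ and increases in $\beta$. Put

$$
v=u(\tfrac12,\tfrac12)=\frac{2+g-\ell}{4},\qquad w=u(\tfrac13,\tfrac12)=\frac{3+2g-\ell}{6}.
$$

We assume throughout that $g<2+\ell$, that is, $v<1$. This is weaker than the usual requirement $g<1+\ell$.

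The aspiration level $a_{i,t}$ is the average of the payoffs that player $i$ has received up to and including period $t$. Before his first meeting it plays no role, and we set it to zero. After receiving a payoff $u$ in period $t$, each of the two matched players independently switches his action with probability

$$
q\,F\!\left(\frac{u-a_{i,t}}{\delta}\right),\qquad q=1-p. \tag{2.2}
$$

Here $p\in(0,1)$ is the inertia and $\delta>0$ is the width of the sigmoid. The function $F:\mathbb R\to(0,1)$ is continuously differentiable, strictly decreasing and log-concave, with $F(-\infty)=1$ and $F(\infty)=0$. The leading cases are the logistic $F(y)=1/(1+e^y)$ and the normal tail $F(y)=1-\Phi(y)$. For $N=2$ this is the perturbed model of Cho and Matsui, with $h(\cdot)=1-qF(\cdot/\delta)$.

We regard $g,\ell,p,F$ as fixed. Let $K$ be the number of players holding $D$, and put $z=K/N$ and $x=1-z$. There is *universal cooperation* if $K=0$ and *disorder* otherwise. A *breakdown* is a passage from the former to the latter.

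## 3 Example

Suppose that all aspirations equal some $a\in(0,1)$ and that $\delta$ is small. Apart from rare mistakes, a player then considers switching exactly when his opponent has defected. The drift of $z$ is proportional to $z(1-2z)$, so one defection drives $z$ to $1/2$, where everybody earns about $v$.

Let $\pi_k$ be the stationary probability that $K=k$. Equating the flows between $\{K\le k\}$ and $\{K>k\}$ gives, with $z=k/N$,

$$
\pi_k\approx A(z)\pi_{k+1}+B(z)\pi_{k+2},\qquad A(z)=\frac{(1+p)z}{2(1-z)},\quad B(z)=\frac{qz}{2(1-z)} .
$$

Let $r(z)$ be the nonnegative root of $r^2=A(z)r+B(z)$. It increases from $r(0)=0$ to $r(1/2)=1$. Since $\pi_k/\pi_{k+1}\approx r(z)$, disorder should last about $e^{\kappa N}$ periods, where

$$
\kappa=-\int_0^{1/2}\log r(z)\,dz=\int_0^1\frac{2r\,dr}{2r^2+(1+p)r+1-p}. \tag{3.3}
$$

The second expression follows by solving for $z$ and integrating by parts. As $p$ goes from 0 to 1, $\kappa$ rises from about $0.420$ to $\log 2$.

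Universal cooperation lasts about $1/F((1-a)/\delta)$ periods. The two durations agree when $1-a$ equals the *margin* $m=m(N,\delta)$ defined by

$$
F(m/\delta)=e^{-\kappa N}. \tag{3.4}
$$

If $a<1-m$, cooperation predominates and aspirations rise toward 1. If $a>1-m$, disorder predominates and they move toward $v$. An aspiration is also an average payoff, so it reveals the share of time spent in each regime. This suggests the long run aspiration and share of universal cooperation

$$
a^*=\max\{v,\,1-m\},\qquad f^*=\frac{a^*-v}{1-v}. \tag{3.5}
$$

This reasoning is only heuristic. In particular, it assumes that the $N$ aspirations stay together and inside $(0,1)$, which is false in some games.

## 4 Stochastic approximation

Let $X_t$ consist of the action profile and the matched pair in period $t$. If the aspiration vector is frozen at $a\in\mathbb R^N$, then $X_t$ is an irreducible Markov chain with transition matrix $P(a)$ and invariant distribution $\sigma_a$. Under $\sigma_a$ the pair is uniform and independent of the profile. Let $U_i(a)$ be player $i$'s expected payoff per meeting under $\sigma_a$. The mean dynamics are

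$$
\dot a=U(a)-a. \tag{4.6}
$$

Call a compact box in $\mathbb R^N$ *trapping* if, for every $i$, we have $U_i(a)<a_i$ on its $i$-th upper face and $U_i(a)>a_i$ on its $i$-th lower face.

**Lemma 4.1** *Fix $N$, $\delta$ and the initial actions.*

[1] *If $f(X,a)$ is Lipschitz in $a$, then with probability one*

$$
\frac1t\sum_{\tau\le t}\big[f(X_\tau,a_\tau)-\sigma_{a_\tau}f(\cdot,a_\tau)\big]\to0,
\qquad a_t-\frac1t\sum_{\tau\le t}U(a_\tau)\to 0 .
$$

[2] *With probability one, the set $\Omega$ of limit points of $(a_t)$ is compact and invariant under (4.6), in both directions of time.*

[3] *If $\mathcal B$ is a trapping box, then with positive probability $a_t\in\mathcal B$ for all large $t$.*

**Proof.** See Appendix A.

We use [2] in one way only. If a linear function $\psi$ attains its maximum or minimum over $\Omega$ at $a$, its derivative along the solution through $a$ vanishes. Hence

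$$
\psi(U(a))=\psi(a). \tag{4.7}
$$

## 5 Analysis

### 5.1 Duration of disorder

Freeze $a$, and take probabilities under $\sigma_a$. Write $\pi_k=\Pr(K=k)$ and $\phi=1-\pi_0$, and let $\langle f\rangle=\mathrm E[f\mathbf 1_{K>0}]$. Let $b$ be the probability of a breakdown in a given period, so that $\phi/b$ is the mean duration of disorder.

For an outcome $\omega\in\{CC,CD,DC,DD\}$, with player $i$'s action written first, let $q\theta_i^\omega$ be his switching probability. Let $\nu_i^\omega$ be the probability of $\omega$ given that he is matched. Each $\theta_i^\omega$ increases in $a_i$, and $\theta_i^{DC}\le\theta_i^{CC}\le\theta_i^{DD}\le\theta_i^{CD}$. A player switches equally often in the two directions, so

$$
\nu_i^{CC}\theta_i^{CC}+\nu_i^{CD}\theta_i^{CD}=\nu_i^{DC}\theta_i^{DC}+\nu_i^{DD}\theta_i^{DD}. \tag{5.8}
$$

Put $\mu=\max_i\theta_i^{CC}$. A given player is matched with probability $2/N$, so

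$$
\frac{2q}{N}\,\mu\pi_0\le b\le 2\mu\pi_0. \tag{5.9}
$$

Given $\eta>0$, call $a$ *regular* if $\theta_j^{CD}\ge1-\eta$ and $\theta_j^{DC}\le\eta$ for all $j$. Call player $j$ *content* if $\theta_j^{CC}\le\eta$.

**Lemma 5.1** *For every $\epsilon>0$ there exist $\eta>0$ and $N_0$ such that the following hold for all $N\ge N_0$, all $\delta$ and all regular $a$.*

[1] $\Pr(0<z<\tfrac12-\epsilon)\le\epsilon\langle x\rangle$ *and* $b\le e^{-(\kappa-\epsilon)N}\langle x\rangle$.

[2] *If every player $j$ is content and has $\theta_j^{DD}\ge1-\eta$, then* $b\ge e^{-(\kappa+\epsilon)N}\phi$.

**Proof.** See Appendix B.

Note that $\langle x\rangle\le\phi$. By [1] and (5.9), for small $\eta$ and large $N$, every regular $a$ satisfies

$$
\mu\pi_0\le e^{-\kappa N/2}\langle x\rangle. \tag{5.10}
$$

### 5.2 Payoffs

A content player switches almost only after meeting a defector. During disorder he should therefore cooperate with probability close to

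$$
\gamma_j=\frac{\theta_j^{DD}}{1+\theta_j^{DD}}\in(0,\tfrac12).
$$

Let $\bar\gamma$ be the average of the $\gamma_j$. The next lemma has a relative error bound, which we need near universal defection, where all $\gamma_j$ are small.

**Lemma 5.2** *For every $\epsilon>0$ there exist $\eta>0$ and $N_0$ such that the following holds for all $N\ge N_0$, all $\delta$ and all regular $a$. Suppose that all players are content, or that all but one are content and $\bar\gamma\ge1/3$. Then $\langle(x-\bar\gamma)^2\rangle\le\epsilon\phi\bar\gamma$, and every content player $i$ has*

$$
\big|U_i(a)-\pi_0-\phi\,u(\gamma_i,\bar\gamma)\big|\le\epsilon\phi(\gamma_i+\bar\gamma).
$$

**Proof.** See Appendix C.

### 5.3 Population size

**Definition 5.3** *A sample path obeys the size law within $\epsilon$ if, for all large $t$:*

(i) *$|a_{i,t}-a^*|\le\epsilon$ for every $i$;*

(ii) *the share of the first $t$ periods with $K=0$ is within $\epsilon$ of $f^*$;*

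(iii) *the share of the first $t$ periods with $|z-\frac12|\le\epsilon$ is within $\epsilon$ of $1-f^*$.*

**Theorem 5.4** *Suppose that $\ell<1+g$ and $2g<3+\ell$. For every $\epsilon\in(0,1/2)$ there exist $N_0$ and $\delta_0>0$ such that, for all $N\ge N_0$, all $\delta\le\delta_0$ and all initial actions, the following hold with probability one.*

[1] *The path obeys the size law within $\epsilon$.*

[2] *If $f^*\le1-\epsilon$, then for all large $t$ the number of breakdowns in the first $t$ periods lies between $te^{-(\kappa+\epsilon)N}$ and $te^{-(\kappa-\epsilon)N}$.*

**Proof.** See Appendix D.

No relation between $N$ and $\delta$ is imposed. Solving (3.4) gives $m=\delta\log(e^{\kappa N}-1)$ in the logistic case, and $m=(1+o(1))\delta\sqrt{2\kappa N}$ in the normal case. Hence we obtain the following.

**Corollary 5.5** *Under the assumptions of Theorem 5.4, the share $f^*$ in Definition 5.3 can be replaced by*

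$$
\max\Big\{0,\ 1-\frac{N}{N^*}\Big\},\quad N^*=\frac{2+\ell-g}{4\kappa\delta},\qquad\text{if $F$ is logistic,}
$$

$$
\max\Big\{0,\ 1-\sqrt{\frac{N}{N^*}}\Big\},\quad N^*=\frac{(2+\ell-g)^2}{32\kappa\delta^2},\qquad\text{if $F$ is normal.}
$$

The gradual decline is due to learning. If all aspirations are frozen at a common level $a\in(0,1)$, then (D.14) below shows that the share of universal cooperation drops from nearly one to nearly zero as $m$ passes $1-a$.

Part [2] of the theorem has a related meaning. As long as $f^*\le 1-\epsilon$, the exponential rate of breakdowns does not depend on the sigmoid. More accurate players acquire higher aspirations, and these offset their accuracy.

The theorem also compares strangers with partners. For $\ell<1$, Cho and Matsui (Section 7.4) find that two partners end at unequal payoffs when $g>1+p(1+\ell)$. If $p<1/2$, this threshold lies below $(3+\ell)/2$. For example, with $g=1.5$, $\ell=0.8$ and $p=0.1$, their partners earn about $0.12$ and $1.11$. A large population earns nearly 1 per meeting when $\delta$ is sufficiently small. With the logistic sigmoid, its payoff falls linearly in $N$ until it reaches $v=0.675$ at $N^*\approx0.75/\delta$.

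### 5.4 Other outcomes

A player whose aspiration lies between $1$ and $1+g$ is satisfied only when he exploits a cooperator. He never lets universal cooperation last. In disorder he cooperates a third of the time and earns $w$. His aspiration is thus confirmed when $w>1$, that is, when $2g>3+\ell$.

If instead $\ell>1+g$, an isolated act of cooperation lowers the total payoff. Aspirations can then stay just below zero, where mutual defection is satisfactory.

**Theorem 5.6** *Let $\epsilon\in(0,1/2)$. The following statements hold for all initial actions.*

[1] *Suppose that $|g-\ell|<2$. There exist $N_0$ and $\delta_0$ such that, for $N\ge N_0$ and $\delta\le\delta_0$, the path obeys the size law within $\epsilon$ with positive probability.*

[2] *Suppose that $|g-\ell|<2$ and $2g>3+\ell$. There exist $N_0$ and $\delta_0$ such that, for $N\ge N_0$ and $\delta\le\delta_0$, the following has positive probability. For all large $t$, $|a_{1,t}-w|\le\epsilon$, $|a_{j,t}-v|\le\epsilon$ for all $j\ne1$, and the share of periods with $K=0$ is at most $\epsilon$.*

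[3] *Suppose that $\ell>1+g$. There exists $\delta_0$ such that, for each $\delta\le\delta_0$ and all $N\ge N_1(\delta)$, the following has positive probability. For all large $t$, every $a_{i,t}$ lies in $[-\epsilon,0]$, and the time average of $x$ is at most $\epsilon$.*

**Proof.** See Appendix E.

For small $\epsilon$, the outcomes in [2] and [3] violate the size law. Thus, among games with $g<2+\ell$ that are off the lines $\ell=1+g$ and $2g=3+\ell$, the hypotheses of Theorem 5.4 are necessary as well as sufficient.

## 6 Conclusion

In the games of Theorem 5.4, a growing population of satisficers does not lose cooperation all at once. Its members keep their aspirations below the cooperative payoff by just the margin needed for cooperation to last about as long as disorder, on an exponential scale. That margin is also their payoff loss. Cooperation disappears when the margin reaches the loss from permanent disorder.

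The results concern $t\to\infty$ for given $N$ and $\delta$. Spells of disorder last about $e^{\kappa N}$ periods, so the relevant horizon is very long. We have not computed $N_0$ and $\delta_0$, nor listed all possible limits in the games of Theorem 5.6. The two boundary lines, and sigmoids that are not log-concave, are left open.

## A Proof of Lemma 4.1

[1] We use the Poisson equation method of Métivier and Priouret (1987). Aspirations stay in $[-\ell,1+g]^N$. Since $P(a)$ is irreducible and continuously differentiable, the equation

$$
\hat f_a-P(a)\hat f_a=f(\cdot,a)-\sigma_af(\cdot,a)
$$

has a solution that is bounded and Lipschitz on this cube. The $\tau$-th summand in [1] equals

$$
\big[\hat f_{a_\tau}(X_{\tau+1})-P(a_\tau)\hat f_{a_\tau}(X_\tau)\big]+\big[\hat f_{a_\tau}(X_\tau)-\hat f_{a_\tau}(X_{\tau+1})\big].
$$

The first bracket is a bounded martingale difference. A player's $n$-th meeting moves his aspiration by $O(1/n)$, so $\sum_{\tau\le t}|a_{\tau+1}-a_\tau|=O(\log t)$ on every path. The second brackets therefore sum to $O(\log t)$. This proves the first limit.

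Apply this limit to player $i$'s payoff in a period, taken as zero if he is not matched. Its mean under $\sigma_a$ is $2U_i(a)/N$. His number of meetings is $(2/N+o(1))t$, so the second limit follows.

[2] The average $\tilde a_t=t^{-1}\sum_{\tau\le t}U(a_\tau)$ has the same limit points as $a_t$, and

$$
\tilde a_t-\tilde a_{t-1}=\frac1t\big(U(\tilde a_{t-1})-\tilde a_{t-1}+o(1)\big).
$$

For a Lipschitz vector field, the limit set of a bounded sequence of this form is compact and invariant (Benaïm (1999), Proposition 4.1 and Theorem 5.7).

[3] Choose $\rho>0$ such that $U_i(a)-a_i<-\rho$ at all points of $\mathcal B$ within $3\rho$ of the $i$-th upper face, and symmetrically for the lower faces. By the Poincaré–Miranda theorem, $\mathcal B$ contains a point $a^0=U(a^0)$. It is more than $3\rho$ away from every face.

Apply the ergodic theorem to $P(a^0)$. For large $T$ it gives a history of length $T$ along which $a_T$ is arbitrarily close to $a^0$ and all meeting frequencies are arbitrarily close to $2/N$. This history has positive probability for the actual process, because all the matrices $P(a)$ have the same zero entries. Condition on it, and redefine

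$$
\tilde a_t=\frac1t\Big(Ta^0+\sum_{T<\tau\le t}U(a_\tau)\Big),\qquad t\ge T .
$$

Use the decomposition in [1], Azuma's inequality and a union bound over $t$. With a suitable history and $T$ large, they give $\sup_{t\ge T}\|a_t-\tilde a_t\|_\infty\le\rho/2$ with conditional probability at least $1/2$. We may also assume that the steps of $\tilde a_t$ are smaller than $\rho/2$.

On this event, suppose that $t$ is the first time at which $\tilde a_t$ comes within $\rho$ of a face, say the $i$-th upper one. Then $a_t$ is in $\mathcal B$ and within $3\rho$ of that face. Hence

$$
\tilde a_{i,t}-\tilde a_{i,t-1}=\frac{U_i(a_t)-\tilde a_{i,t}}{t-1}<0,
$$

which is a contradiction. Thus $a_t\in\mathcal B$ for all $t\ge T$. *Q.E.D.*

## B Proof of Lemma 5.1

We may take $\epsilon$ small. The number $K$ need not be a Markov chain, but the stationary flows between $\{K\le k\}$ and $\{K>k\}$ are equal in the two directions. Write $L=N(N-1)$.

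[1] Let $1\le k\le N/2$. The upward flow is at least $2k(N-k)q(1-\eta)^2\pi_k/L$, which counts mixed pairs only. The downward flow is at most

$$
\frac{(k+1)kq(1+p)+2(k+1)(N-k-1)q\eta}{L}\,\pi_{k+1}+\frac{(k+2)(k+1)q^2}{L}\,\pi_{k+2}.
$$

Therefore, for some $d=O(\eta+1/N)$ that does not depend on $k$,

$$
\pi_k\le\big(A(k/N)+d\big)\pi_{k+1}+\big(B(k/N)+d\big)\pi_{k+2}. \tag{B.11}
$$

Let $r_d(z)$ be the positive solution of $r=A(z)+d+(B(z)+d)/r$. It increases in $z$, and it decreases to $r(z)$ as $d\to0$. Put $n=\lfloor(1-\epsilon)N/2\rfloor$. For small $d$, we have $r_d\le\bar r<1$ on $[0,(1-\epsilon)/2]$, with $\bar r$ depending only on $\epsilon$ and $p$.

Since $n+1\le N/2$, both $\pi_n$ and $\pi_{n+1}$ are at most $2\langle x\rangle$. Downward induction in (B.11) gives

$$
\pi_k\le2\langle x\rangle\prod_{j=k}^{n-1}r_d(j/N),\qquad 1\le k\le n.
$$

The step $k=n-1$ uses $r_d\le1$, and the later steps use $r_d((k+1)/N)\ge r_d(k/N)$.

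If $k<(\frac12-\epsilon)N$, the product is at most $\bar r^{\,\epsilon N/2-2}$. Summing over $k$ proves the first claim for large $N$.

For $k=1,2$, the logarithm of the product is at most $N\int_{2/N}^{n/N}\log r_d$. As $d\to0$ and $N\to\infty$, the upper limit of this integral is at most

$$
\int_0^{(1-\epsilon)/2}\log r\le-\kappa+\epsilon/2 .
$$

Since $b$ equals the flow into $\{K=0\}$, we have $b\le\pi_1+\pi_2$. This proves the second claim.

[2] Let $1\le k<N$, and put $\pi_{N+1}=0$. The upward flow has three sources. Mixed pairs at $K=k$ contribute at most $2k(N-k)q\pi_k/L$. Pairs of cooperators at $K=k$ contribute at most $2\eta\pi_k$.

The third source is a double switch by two cooperators at $K=k-1$. For such a pair, a double switch is at most $2\eta$ times as likely as a single switch. The flow from $k-1$ to $k$ is at most $\pi_k$, so this source contributes at most $2\eta\pi_k$.

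The downward flow is at least

$$
(1-\eta)^2\,\frac{k^2}{L}\,\big[q(1+p)\pi_{k+1}+q^2\pi_{k+2}\big].
$$

Put $z_k=\min\{k/N,1/2\}$ and $\lambda(z)=(1-\eta)^2/(1+4\eta/(qz))$. Comparing the two flows yields

$$
\pi_k\ge\lambda(z_k)\big[A(z_k)\pi_{k+1}+B(z_k)\pi_{k+2}\big]. \tag{B.12}
$$

The numbers $\rho_k=\lambda(z_k)r(z_k)$ are nondecreasing and at most 1. They satisfy $\lambda(z_k)[A(z_k)+B(z_k)/\rho_k]\ge\rho_k\ge\rho_{k-1}$.

Fix any $n\in\{2,\dots,N\}$. For small $\eta$ and large $N$, (B.12) gives $\pi_{n-1}\ge N^{-2}\pi_n$. Downward induction then gives

$$
\pi_k\ge N^{-2}\pi_n\prod_{j=k-1}^{n-2}\rho_j,\qquad 2\le k\le n.
$$

By monotonicity,

$$
\frac1N\sum_{j=1}^N\log\rho_j\ge\int_0^1\log(\lambda r)\big(\min\{z,\tfrac12\}\big)\,dz ,
$$

and the right side tends to $-\kappa$ as $\eta\to0$. Hence $\pi_n\le N^2e^{(\kappa+\epsilon/2)N}\pi_2$ for all $n\ge2$. Also $\pi_1\le\max\{\pi_2,\pi_3\}$ by (B.11). Finally, $b\ge2q^2(1-\eta)^2\pi_2/L$. Summing over $n$ proves [2]. *Q.E.D.*

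## C Proof of Lemma 5.2

Here $o(\cdot)$ refers to $\eta\to0$ and $N\to\infty$, uniformly in $a$, $\delta$ and the players. Let $\chi_j$ be the indicator that $j$ holds $C$. Let $x_j=(Nx-\chi_j)/(N-1)$ be the share of cooperators among his opponents. Put

$$
y_j=\chi_j-\gamma_j,\qquad R_j=\gamma_j+\chi_j+x,\qquad S=\langle x\rangle+\phi\bar\gamma .
$$

The average of $\langle R_j\rangle$ over $j$ is at most $2S$. By Lemma 5.1 and (5.10), both $\Pr(0<z<1/3)$ and $\mu\pi_0$ are $o(\langle x\rangle)$.

Given the action profile, the expected change of $\chi_j$ in one period is $(2q/N)\Delta_j$, where

$$
\Delta_j=(1-\chi_j)\big[(1-x_j)\theta_j^{DD}+x_j\theta_j^{DC}\big]-\chi_j\big[(1-x_j)\theta_j^{CD}+x_j\theta_j^{CC}\big].
$$

On $\{K=0\}$ we have $|\Delta_j|\le\mu$. Note that $(1-\chi_j)\theta_j^{DD}-\chi_j=-(1+\theta_j^{DD})y_j$ and $|x_j-x|\le R_j/(N-1)$. So for a content player,

$$
\Delta_j=-(1+\theta_j^{DD})\,z\,y_j+o(R_j).
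$$

Stationarity of $\chi_j$ now gives $\langle zy_j\rangle=o(\langle R_j\rangle)$.

Next take two distinct content players $j$ and $k$. The expected change of $y_jy_k$ is $(2q/N)(y_j\Delta_k+y_k\Delta_j)$, plus a term for a simultaneous switch. A simultaneous switch requires that they meet each other, which has probability $2/(N(N-1))$. Given that they meet, its probability is at most $q\mu$ on $\{K=0\}$. Elsewhere it is at most $q(\theta_j^{DD}+\chi_j+\chi_k)\le2q(R_j+R_k)$. Stationarity of $y_jy_k$ therefore gives $\langle zy_jy_k\rangle=o(\langle R_j+R_k\rangle)$.

Average these estimates over $j$, and over $(j,k)$. The diagonal terms contribute $O(S/N)$, because $y_j^2\le R_j$. A player who is not content contributes $O(\phi/N)$, which is $O(S/N)$ because then $\bar\gamma\ge1/3$. Thus

$$
\langle z(x-\bar\gamma)\rangle=o(S),\qquad\langle z(x-\bar\gamma)^2\rangle=o(S).
$$

Since $\Pr(0<z<1/3)=o(S)$, it follows that $\langle(x-\bar\gamma)^2\rangle=o(S)$.

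Now write $z=(1-\bar\gamma)-(x-\bar\gamma)$, where $1-\bar\gamma\ge1/2$. We obtain $\langle x-\bar\gamma\rangle=o(S)$, and hence $S\le3\phi\bar\gamma$. This proves the first claim.

For a content player $i$, the Cauchy–Schwarz inequality gives $\langle y_i(x-\bar\gamma)\rangle=o(\langle R_i\rangle+S)$. The same decomposition of $z$ then gives $\langle y_i\rangle=o(\langle R_i\rangle+S)$. Since $\langle R_i\rangle=2\phi\gamma_i+\langle y_i\rangle+\langle x\rangle$, we conclude that $\langle R_i\rangle=O(\phi(\gamma_i+\bar\gamma))$.

Consequently, the four quantities $\langle y_i\rangle$, $\langle x-\bar\gamma\rangle$, $\langle y_i(x-\bar\gamma)\rangle$ and $\langle|x_i-x|\rangle$ are all $o(\phi(\gamma_i+\bar\gamma))$. Expanding the bilinear function $u$ in $U_i=\pi_0+\langle u(\chi_i,x_i)\rangle$ proves the second claim. *Q.E.D.*

## D Proof of Theorem 5.4

Choose $\epsilon_1$ small relative to $\epsilon^3$ and to the slack in the hypotheses. Choose $\eta\le\epsilon_1$, with $\eta<F(0)$, so that Lemmas 5.1 and 5.2 hold with accuracy $\epsilon_1$. Then take $N$ large and $\delta$ small, each depending only on $\epsilon_1$ and $\eta$. Constants in $O(\cdot)$ depend only on $g,\ell,p,F$.

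Let $F(y_\eta)=\eta$ and $\bar a=1-\delta y_\eta$. Player $j$ is content exactly when $a_j\le\bar a$.

A *top* is a pair $(a,i)$ that maximizes $a_i$ over all $a\in\Omega$ and all players. A *bottom* is a pair that minimizes it. By (4.7), $U_i(a)=a_i$ at a top and at a bottom.

**Step 1. Every point of $\Omega$ is regular.**

Suppose that $\theta_i^{DC}>\eta$ at a top, so that $a_i>1+g-\delta y_\eta$. By (5.8), $\eta\nu_i^{DC}\le1-\nu_i^{DC}$. Hence $U_i\le1+g/(1+\eta)<a_i$ for small $\delta$, a contradiction.

Suppose next that $a_i\le-\ell/2$ at a bottom. By log-concavity, $F(y+\ell/\delta)/F(y)$ is nonincreasing in $y$. Together with (5.8), this gives

$$
\nu_i^{CD}\le\frac{\theta_i^{DD}}{\theta_i^{CD}}\le\frac{F(\ell/2\delta)}{F(-\ell/2\delta)}<\frac12 .
$$

Then $U_i\ge-\ell\nu_i^{CD}>-\ell/2$, again a contradiction. So all aspirations in $\Omega$ exceed $-\ell/2$, and $\theta_j^{CD}\ge1-\eta$ for small $\delta$.

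**Step 2. Every player is content at every point of $\Omega$.**

Suppose that $a_i>\bar a$ at a top. Then $\mu>\eta$, so $\pi_0\le\epsilon_1$ by (5.10). By Lemma 5.1, $\Pr(z<\frac12-\epsilon_1)\le2\epsilon_1$.

Let $c$ be the probability that $i$ holds $C$. Then $\nu_i^{DD}\ge(1-c)/2-O(\epsilon_1)$. Since $\theta_i^{DD}\ge1-\eta$, equation (5.8) gives $c\ge\nu_i^{DD}-\eta$. Hence $c\ge1/3-O(\epsilon_1)$. By the monotonicity of $u$,

$$
U_i\le u(c,\tfrac12)+O(\epsilon_1)\le w+O(\epsilon_1).
$$

As $2g<3+\ell$ means $w<1$, this contradicts $U_i=a_i>\bar a$.

**Step 3. Aspirations in $\Omega$ are bounded below by a positive constant.**

Put $\beta_0=\min\{1,1+g-\ell\}>0$. At a bottom we have $\gamma_i\le\bar\gamma$, and so

$$
u(\gamma_i,\bar\gamma)\ge u(\bar\gamma,\bar\gamma)=\bar\gamma\big[\bar\gamma+(1-\bar\gamma)(1+g-\ell)\big]\ge\beta_0\bar\gamma .
$$

Lemma 5.2 gives $a_i=U_i\ge\pi_0+\phi\bar\gamma(\beta_0-2\epsilon_1)\ge\beta_0\bar\gamma/2>0$. It follows that $\theta_i^{DD}\ge F(0)$, and hence $\bar\gamma\ge\gamma_i\ge F(0)/2$. Therefore $a_i\ge\beta_0F(0)/4$.

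**Step 4. The level of the aspirations.**

From now on we use only that $0<v<1$ and that $\Omega\subset[\underline a,\bar a]^N$ for a constant $\underline a>0$. For small $\delta$, every point of this box is regular, every player is content, and $\theta_j^{DD}\ge1-\eta$ for all $j$. Thus $|\gamma_j-\frac12|\le\eta$. On the box, Lemma 5.2 yields

$$
U_i(a)=v+(1-v)\pi_0+O(\epsilon_1),\qquad\langle(z-\tfrac12)^2\rangle=O(\epsilon_1). \tag{D.13}
$$

Lemma 5.1 and (5.9) yield

$$
\mu\,e^{(\kappa-2\epsilon_1)N}\le\frac{\phi}{\pi_0}\le\mu\,e^{(\kappa+2\epsilon_1)N}. \tag{D.14}
$$

Put $M=\max_ja_j$, so that $\mu=F((1-M)/\delta)$, and put $\zeta=3\epsilon_1/\kappa$. Log-concavity and (3.4) imply

$$
F\big((1-\zeta)m/\delta\big)\ge F(0)\,e^{-(1-\zeta)\kappa N},\qquad F\big((1+\zeta)m/\delta\big)\le F(0)^{-1}e^{-(1+\zeta)\kappa N}.
$$

For large $N$, (D.14) therefore gives

$$
1-M\le(1-\zeta)m\ \Rightarrow\ \pi_0\le\epsilon_1,\qquad\qquad 1-M\ge(1+\zeta)m\ \Rightarrow\ \phi\le\epsilon_1. \tag{D.15}
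$$

Apply (4.7) to $\psi(a)=a_i-a_j$. By (D.13), $|a_i-a_j|=O(\epsilon_1)$ throughout $\Omega$.

Consider a top. If $1-M\le(1-\zeta)m$, then $M=U_i\le v+O(\epsilon_1)$ by (D.13) and (D.15). Otherwise $0<M<1-(1-\zeta)m$, so $m\le2$ and $M\le1-m+2\zeta$. In both cases $M\le a^*+O(\epsilon_1)$.

Consider a bottom. By (D.13), $a_i\ge v-O(\epsilon_1)$, which suffices if $m\ge1-v$. So let $m<1-v$. If $1-M\ge(1+\zeta)m$ at this point, then $a_i=U_i\ge1-O(\epsilon_1)$. Otherwise $a_i\ge M-O(\epsilon_1)\ge1-m-O(\epsilon_1)$. In all cases $a_i\ge a^*-O(\epsilon_1)$.

This proves (i) of Definition 5.3, with error $O(\epsilon_1)$.

**Step 5. Frequencies.**

The sequence $a_t$ approaches $\Omega$, and all stationary quantities are continuous in $a$. By Lemma 4.1 [1] and (D.13), the share of periods with $K=0$ is eventually

$$
\frac{a_{1,t}-v}{1-v}+O(\epsilon_1)=f^*+O(\epsilon_1).
$$

By (D.13) and Chebyshev's inequality, the share of periods with $K>0$ and $|z-\frac12|>\epsilon$ is eventually $O(\epsilon_1/\epsilon^2)$. This proves [1].

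For [2], let $f(X,a)$ be the conditional probability of a breakdown. The number of breakdowns differs from $\sum_\tau f(X_\tau,a_\tau)$ by a martingale with bounded increments. By Lemma 4.1, the frequency of breakdowns is the time average of $b(a_\tau)$, up to $o(1)$.

On $\Omega$, the ratio $b/\phi$ lies between $e^{-(\kappa+\epsilon_1)N}$ and $e^{-(\kappa-\epsilon_1)N}$ by Lemma 5.1. If $f^*\le1-\epsilon$, the time average of $\phi(a_\tau)$ is eventually between $\epsilon/2$ and 1. This proves [2] for large $N$. *Q.E.D.*

## E Proof of Theorem 5.6

Choose the constants as in Appendix D. We may take $\epsilon$ small. In each case we exhibit a trapping box and apply Lemma 4.1.

[1] Here $0<v<1$. Take $\mathcal B=[v/2,\bar a]^N$, on which (D.13) holds. On a lower face, $U_i\ge v-O(\epsilon_1)>v/2$. On an upper face, $\mu=\eta$, so $\pi_0\le\epsilon_1$ by (5.10), and $U_i\le v+O(\epsilon_1)<\bar a$. Hence $\Omega\subset\mathcal B$ with positive probability. Steps 4 and 5 of Appendix D apply on this event.

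[2] Here $0<v<1<w<1+g$. Let $\mathcal B$ be the box given by $|a_1-w|\le\epsilon$ and $|a_j-v|\le\epsilon$ for $j\ne1$. For small $\delta$, every point of $\mathcal B$ is regular, every $j\neq1$ is content, every player has $\theta_j^{DD}\ge1-\eta$, and $\theta_1^{CC}\ge1-\eta$.

By (5.10), $\pi_0\le\epsilon_1$. By Lemma 5.2, $U_j=v+O(\epsilon_1)$ for $j\ne1$, and $\mathrm E|z-\frac12|=O(\sqrt{\epsilon_1})$. Let $c$ be the probability that player 1 holds $C$. Equation (5.8) gives

$$
c=\nu_1^{DD}+O(\eta)=\frac{1-c}{2}+O(\sqrt{\epsilon_1}).
$$

So $c=1/3+O(\sqrt{\epsilon_1})$ and $U_1=w+O(\sqrt{\epsilon_1})$. Thus $\mathcal B$ is trapping. The bound on the share of periods with $K=0$ follows from $\pi_0\le\epsilon_1$ and Lemma 4.1 [1].

[3] Let $\epsilon<\ell/2$ and $\mathcal B=[-\epsilon,-\delta y_\eta]^N$. For small $\delta$, every point of $\mathcal B$ is regular and every player is content. Moreover, $\gamma_j\le\gamma$, where $\gamma=\eta/(1+\eta)$. Since $\mu\ge F((1+\epsilon)/\delta)$, inequality (5.10) gives $\pi_0\le\eta^2$ once $N\ge N_1(\delta)$.

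On a lower face, Lemma 5.2 gives $U_i\ge-O(\eta)>-\epsilon$. On the $i$-th upper face we have $\gamma_i=\gamma\ge\bar\gamma$, and so

$$
U_i\le\eta^2+\phi\big[u(\gamma,\gamma)+2\epsilon_1\gamma\big]\le-\tfrac12(\ell-1-g)\eta<-\delta y_\eta
$$

for small $\epsilon_1$ and then small $\delta$. Thus $\mathcal B$ is trapping. On $\mathcal B$, Lemma 5.2 also gives $\mathrm E x=\pi_0+\langle x\rangle=O(\epsilon_1)$. Lemma 4.1 [1] completes the proof. *Q.E.D.*

## References

Amaral, M. A., L. Wardil, M. Perc, and J. K. L. da Silva (2016): "Stochastic Win-Stay-Lose-Shift Strategy with Dynamic Aspirations in Evolutionary Social Dilemmas," *Physical Review E*, 94, 032317.

Benaïm, M. (1999): "Dynamics of Stochastic Approximation Algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709, 1–68. Springer.

Chasparis, G. C., A. Arapostathis, and J. S. Shamma (2013): "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, 51, 465–490.

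Cho, I.-K., and A. Matsui (2003): "Learning Aspiration in Repeated Games," version of May 12, to which our section numbers refer. Published in *Journal of Economic Theory*, 124 (2005), 171–201.

di Santo, S., R. Burioni, A. Vezzani, and M. A. Muñoz (2016): "Self-Organized Bistability Associated with First-Order Phase Transitions," *Physical Review Letters*, 116, 240601.

Dyer, M., L. A. Goldberg, C. Greenhill, G. Istrate, and M. Jerrum (2002): "Convergence of the Iterated Prisoner's Dilemma Game," *Combinatorics, Probability and Computing*, 11, 135–147.

Ellison, G. (1994): "Cooperation in the Prisoner's Dilemma with Anonymous Random Matching," *Review of Economic Studies*, 61, 567–588.

Kandori, M. (1992): "Social Norms and Community Enforcement," *Review of Economic Studies*, 59, 63–80.

Karandikar, R., D. Mookherjee, D. Ray, and F. Vega-Redondo (1998): "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, 80, 292–331.

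Métivier, M., and P. Priouret (1987): "Théorèmes de convergence presque sûre pour une classe d'algorithmes stochastiques à pas décroissant," *Probability Theory and Related Fields*, 74, 403–428.

Palomino, F., and F. Vega-Redondo (1999): "Convergence of Aspirations and (Partial) Cooperation in the Prisoner's Dilemma," *International Journal of Game Theory*, 28, 465–488.

Posch, M. (2001): "Win Stay, Lose Shift or Imitation: Only the Choice of Peers Counts," Working Paper 0109, Department of Economics, University of Vienna.

Simon, H. (1987): *Models of Man*. Garland.
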